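# How Many Samples Does a Multi-Agent System Need? Minimax Rates for Every Task Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning for large language models often divides a task among several agents. Su and Wu (2026) proved PAC upper bounds for such systems, with a factor $K^2$ for $K$ agents working on dependent subtasks. Under their assumptions, we determine the minimax error up to universal constants, for every sample size and every pattern of dependence.

Give agent $j$ the capacity $h_j=d_j\log(e+\gamma_j)$, where $d_j$ is its dimension and $\gamma_j$ is the product of its horizon, Lipschitz constant and parameter radius. Let $H_i$ be the total capacity of the agents that can influence subtask $i$. For $\gamma_j\ge1$ and small $\varepsilon,\delta$, the sample complexity is
$$\Theta\!\left(\frac{\big(\frac1K\sum_i\sqrt{H_i}\big)^2+\log(1/\delta)}{\varepsilon^2}\right).$$
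This removes the factors $K^2$ and $\log(1/\varepsilon)$. It also removes a factor $\log K$ that sup-norm covering cannot avoid, by comparing each agent with an erasure channel of random resolution. We further show that independent rewards give no worst-case gain when agents share their history, and we find the optimal cost of task misalignment.

## 1 Introduction

A language model can be trained on a task as one policy, which is single-agent reinforcement learning (SARL). Alternatively, the response can be cut into segments, each written by its own policy, which is multi-agent reinforcement learning (MARL). Choosing between the two designs requires knowing how much data each one needs.

Su and Wu [1] posed this question in the PAC framework. Suppose agent $j$ has $d_j$ parameters in a ball of radius $B_j$ and writes $T_j$ tokens, each from a distribution that is $L$-Lipschitz in the parameters. Put $\gamma_j=T_jLB_j$. Their main bounds, Theorems 4.2 and 4.3 of [1], are
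$$
N_{\rm dep}\lesssim K^2\,\frac{\sum_j d_j\log(\gamma_j/\varepsilon)+\log(K/\delta)}{\varepsilon^2},\qquad
N_{\rm indep}\lesssim\frac{(\max_jd_j)\log(\max_j\gamma_j/\varepsilon)+\log(1/\delta)}{\varepsilon^2}
\tag{1}
$$
for dependent and independent subtasks respectively. They interpret $K^2$ as the cost of error propagation.

**Existing Gap.** These bounds come without lower bounds, so their ratios cannot establish that one design needs fewer samples than another. They also cover only two extreme decompositions, and [1] leaves partial dependence open.

**Challenges.** The factor $K^2$ alone is easy to remove. Covering all agents jointly and chaining gives a leading term $\sum_jd_j\log(e+K\gamma_j)/\varepsilon^2$. Two obstacles remain. First, the $K$ inside this logarithm is really present in the sup-norm entropy (Proposition 4.4), so removing it needs another method. Second, a matching lower bound must be hard for all subtasks at once, although they overlap arbitrarily, and it must respect the Lipschitz condition at every token.

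**Contribution.**

- We find the minimax error for every dependency pattern and all values of $d_j,B_j,T_j,L$ (Theorem 4.1). Every empirical maximizer attains it. Theorem 4.2 gives the resulting sample complexity, which replaces both bounds in (1).
- We prove a Rademacher bound for compositions of stochastic kernels in which the capacities add, with no further dependence on the number of kernels (Theorem 4.3).
- We determine the ratio of the MARL and SARL sample complexities (Proposition 4.5). Splitting a fixed parameter budget costs at most a constant factor, whatever the dependence.
- We show that, when training uses the true reward, misalignment $\alpha$ costs an additional $\alpha^2\sum_jh_j/\varepsilon^2$ samples and creates no error floor (Theorem 4.6).

## 2 Related Work

**Agentic LLM Systems.** The model, the assumptions and the alignment factor are due to Su and Wu [1], the closest earlier work. Other recent analyses study different quantities. Lu et al. [2] compare approximation rates, Anchan and Sen [3] model losses at inference time, and Le and Ta [4] use dependence graphs to improve policy-gradient estimators. We know of no earlier matching bounds in the model of [1].

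**Capacity of Composed Classes.** Fathollah Pour and Ashtiani [5] compose random function classes through total variation covers. The radii add, so each of $K$ components is covered at a scale of order $1/K$. For deterministic aggregation a factor $\log K$ can be necessary, as Attias and Kontorovich [6] show for maxima of affine functions. Theorem 4.3 shows that it is unnecessary for kernels that are Lipschitz in total variation.

**Information-Theoretic Tools.** Our upper bound builds on three known ideas:

- Total variation contraction controls $\chi^2$ contraction [7].
- A contracting channel is dominated by an erasure channel in the less noisy order, and this order tensorizes; see Polyanskiy and Wu [8]. We use the variance form of its $\chi^2$ characterization by Makur and Polyanskiy [9].
- Generalization can be bounded one sample at a time, as in Bu, Zou and Veeravalli [10].

Strong data processing has also been applied to generalization in deep networks [11]. Our additions are a multiresolution erasure comparison for Lipschitz kernels, and the use of one such channel to dominate the transcripts on all prompts. The lower bounds use the methods of Assouad and Le Cam [12].

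## 3 Preliminaries and Problem Formulation

**Notation.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $[K]=\{1,\dots,K\}$. We write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and
$$\psi(u)=\min\{1,\sqrt u\}.$$
The function $\psi$ is nondecreasing and concave, with $\psi(0)=0$.

### 3.1 SARL and MARL Formulation

A prompt $x$ is drawn from an unknown distribution $\mathbb D$, and agents $1,\dots,K$ act in turn. Agent $j$ sees $x$ and the segments of a set $O_j\subseteq[j-1]$ of earlier agents. It writes a segment $y^{(j)}$ over a finite vocabulary, token by token, using a policy $\pi_{\theta_j}$ with $\theta_j\in\Theta_j$.

The agents *share their history* if $O_j=[j-1]$ for all $j$, which is the convention of [1]. They are *isolated* if every $O_j$ is empty. SARL is the case $K=1$.

**Task decomposition.** There are finitely many subtasks. Subtask $i$ has weight $w_i>0$ and reads the segments in a nonempty set $Q_i\subseteq[K]$. The reward is
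$$R(x,y)=\sum_iw_i\,r_i\big(x,(y^{(j)})_{j\in Q_i}\big).$$
In [1] there are $K$ subtasks of weight $1/K$, with $Q_i=[i]$ in the dependent case and $Q_i=\{i\}$ in the independent case.

The *influence set* $S_i$ is the smallest set that contains $Q_i$ and contains $O_j$ whenever it contains $j$. The expectation of $r_i$ can be computed by running only the agents in $S_i$.

**Empirical optimization.** For $\theta=(\theta_1,\dots,\theta_K)$ and i.i.d. prompts $x_1,\dots,x_n$, put
$$f_\theta(x)=\mathbb E_{y\sim\pi_\theta(\cdot\mid x)}R(x,y),\qquad J(\theta)=\mathbb E_{\mathbb D}f_\theta(x),\qquad \widehat J_n(\theta)=\frac1n\sum_{k=1}^nf_\theta(x_k).$$
This is the empirical objective used in the appendix of [1]. Thus a sample is a prompt, on which any policy may be evaluated. The error of $\theta$ is $\operatorname{err}(\theta)=\max_{\theta'}J(\theta')-J(\theta)$.

### 3.2 Sample Complexity under the PAC Framework

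An *architecture* specifies $L$, the tuples $(d_j,B_j,T_j,O_j)$ and the pairs $(w_i,Q_i)$. A *system* with that architecture specifies a prompt space, a finite vocabulary, parameter sets, policies and rewards. Policies and rewards are measurable in the prompt and satisfy the assumptions below. A *learner* knows the system and maps $n$ prompts to some $\hat\theta\in\prod_j\Theta_j$, possibly at random.

**Definition 3.1 (Sample complexity).** $N(\varepsilon,\delta)$ is the least $n\ge1$ such that every system with the given architecture has a learner satisfying $\Pr[\operatorname{err}(\hat\theta)\le\varepsilon]\ge1-\delta$ for all $\mathbb D$.

Our upper bounds hold for every empirical maximizer, and our lower bounds hold for every learner. Both therefore apply to the definition in [1], which considers empirical maximizers only.

### 3.3 Assumptions

We use the four assumptions of [1].

1. **Bounded reward.** Each $r_i$ takes values in $[0,1]$.
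2. **Compact parameter sets.** $\Theta_j$ is a nonempty compact subset of the Euclidean ball of radius $B_j>0$ in $\mathbb R^{d_j}$.
3. **Lipschitz parameterization.** At every text state $s$, $\|\pi_{\theta_j}(\cdot\mid s)-\pi_{\theta_j'}(\cdot\mid s)\|_1\le L\|\theta_j-\theta_j'\|_2$, where $L>0$.
4. **Finite horizon.** Agent $j$ writes at most $T_j$ tokens. We pad shorter segments to length $T_j$.

Throughout,
$$\gamma_j=T_jLB_j,\qquad h_j=d_j\log(e+\gamma_j),\qquad p_j=\min\{1,\gamma_j\},\qquad H_i=\sum_{j\in S_i}h_j.$$

## 4 Main Results

We first state the minimax rate and the composition bound behind it. We then compare MARL with SARL and treat misalignment. All proofs are in the appendices.

### 4.1 Sample Complexity Bounds for SARL and MARL

Let $\xi_j\sim\mathrm{Bernoulli}(p_j)$ be independent, and define
$$\Psi_i(n)=\mathbb E\,\psi\Big(\frac1n\sum_{j\in S_i}\xi_jh_j\Big),\qquad v=\sum_iw_i\min\Big\{1,\sum_{j\in S_i}p_j\Big\},$$
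$$\Phi(n,\delta)=\sum_iw_i\Psi_i(n)+v\,\psi\Big(\frac{\log(1/\delta)}n\Big).$$

**Theorem 4.1 (Minimax error).** There are universal constants $c,C>0$ such that the following hold for every architecture.

**(a)** For every system, every $\mathbb D$, every $n\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ all maximizers of $\widehat J_n$ have error at most $C\,\Phi(n,\delta)$.

**(b)** There is one system, in which each $\Theta_j$ is the full ball, with the following property. For every $n\ge1$, every $\delta\in(0,1/8]$ and every learner, some $\mathbb D$ makes the error at least $c\,\Phi(n,\delta)$ with probability greater than $\delta$.

The variables $\xi_j$ matter only for agents with $\gamma_j<1$. Such an agent counts as if it were present with probability $\gamma_j$. When all $\gamma_j\ge1$, we simply have $\Psi_i(n)=\psi(H_i/n)$.

**Theorem 4.2 (PAC sample complexity).** Suppose $\sum_iw_i=1$, and put $\mathsf H=\big(\sum_iw_i\sqrt{H_i}\big)^2$. For all $\varepsilon,\delta\in(0,1)$,
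$$N(\varepsilon,\delta)\lesssim\frac{\mathsf H+\log(1/\delta)}{\varepsilon^2}.$$
The reverse inequality holds if all $\gamma_j\ge1$, $\delta\le1/8$ and $\varepsilon\le c\sqrt{\mathsf H/\max_iH_i}$.

For $K$ subtasks of equal weight, the theorem gives the following values.

| Decomposition | $\mathsf H$ | Order if all $h_j=h$ |
|---|---|---|
| SARL ($K=1$) | $h_1$ | $h$ |
| Dependent rewards | $\big(\frac1K\sum_i\sqrt{h_1+\dots+h_i}\big)^2$ | $Kh$ |
| Independent rewards, shared history | same as for dependent rewards | $Kh$ |
| Independent rewards, isolated agents | $\big(\frac1K\sum_i\sqrt{h_i}\big)^2$ | $h$ |
| Rewards read the last $s\le K$ segments, isolated agents | $\big(\frac1K\sum_i\sqrt{\sum_{i-s<j\le i}h_j}\big)^2$ | $sh$ |

In the last column, the lower bound holds for all $\varepsilon$ below a universal constant.

For dependent subtasks we obtain
$$N_{\rm dep}\lesssim\frac{\sum_jd_j\log(e+\gamma_j)+\log(1/\delta)}{\varepsilon^2}.$$
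This improves (1) by a factor of order at least $K^2$ whenever all $\gamma_j\ge2\varepsilon$. The gain can be larger. If the last agent holds nearly all the capacity, then $\mathsf H$ is close to $h_K/K^2$.

The third row shows that the second bound in (1) needs an extra hypothesis. With shared history and $d_j=T_j=B_j=L=1$, that bound does not depend on $K$, whereas $N\gtrsim K/\varepsilon^2$. The example needs only six tokens (Appendix C.2). The proof in [1] treats the value of $r_i$ as a function of $\theta_i$ alone, which is valid for isolated agents. For those agents, the fourth row replaces the largest capacity by a quantity no greater than the average capacity.

The upper bounds rest on the next theorem. For independent uniform signs $\zeta_k$, write
$$\mathfrak R_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{k=1}^n\zeta_kf(x_k).$$

**Theorem 4.3 (Composition of Lipschitz kernels).** Let $u_j$ range over a subset of the unit ball of $\mathbb R^{d_j}$, for $j\in[K]$. Give each step $t\in[T]$ a fixed owner $o(t)\in[K]$, and draw $Y_t\sim P_t(\cdot\mid x,Y_{<t},u_{o(t)})$ from a finite alphabet. Suppose that
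$$\|P_t(\cdot\mid x,y_{<t},u)-P_t(\cdot\mid x,y_{<t},u')\|_1\le\lambda_t\|u-u'\|_2$$
for all arguments, and put $\Gamma_j=\sum_{t:o(t)=j}\lambda_t$. For any reward $r$ with values in $[0,1]$, the class $\mathcal F=\{x\mapsto\mathbb E_u\,r(x,Y)\}$ satisfies
$$\mathfrak R_n(\mathcal F)\le\sqrt{\frac{5\sum_jd_j\log(1+4\Gamma_j)}n}.$$

An agent may own any set of steps. The theorem therefore also covers conversations with several rounds, and each parameter block is counted once. The following example shows why sup-norm covers do not give this bound.

**Proposition 4.4 (Sup-norm covers lose a logarithm).** For $K=2m$, there is a system with dependent rewards and $d_j=T_j=B_j=L=1$ such that every sup-norm cover of $\{f_\theta\}$ at radius $1/12$ has at least $m!$ elements.

This class has entropy $\Omega(K\log K)$ at a constant scale, although its Rademacher complexity is $O(\sqrt{K/n})$. In particular, the $O(K)$ entropy estimate in the proof of [1, Theorem 4.2] does not hold for it.

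### 4.2 Relative Sample Efficiency

**Proposition 4.5.** Consider SARL with dimension $d$ and $\gamma=TLB\ge1$. Suppose a MARL architecture and $\varepsilon,\delta$ meet the conditions for the lower bound in Theorem 4.2. Then
$$\frac{N_{\rm MARL}(\varepsilon,\delta)}{N_{\rm SARL}(\varepsilon,\delta)}\asymp\frac{\mathsf H+\log(1/\delta)}{d\log(e+\gamma)+\log(1/\delta)}.$$
If $\sum_jd_j\le d$ and all $\gamma_j\le\gamma$, this ratio is $O(1)$ for every dependency pattern. For the even split $d_j=d/K$, $\gamma_j=\gamma/K\ge1$, at $\delta=1/8$, its order is
$$\frac{\log(e+\gamma/K)}{\log(e+\gamma)}\quad\text{(dependent)},\qquad\qquad \frac1K\cdot\frac{\log(e+\gamma/K)}{\log(e+\gamma)}\quad\text{(independent and isolated)}.$$

At fixed confidence, the condition $\mathsf H\lesssim d\log(e+\gamma)$ thus replaces the criterion $K^2\sum_jd_j\lesssim d$ of [1]. Even a fully dependent split gains a factor of order $\log K$ when $\gamma=K$.

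### 4.3 Cost of Task Misalignment

Now let the agents be isolated, and let the true reward $R\in[0,1]$ depend on the whole transcript. Following [1], call $R$ *$\alpha$-aligned* if $\sup|R-\overline R|\le\alpha$ for some $\overline R=\frac1K\sum_ir_i(x,y^{(i)})$ with $r_i\in[0,1]$. Put
$$H=\sum_jh_j,\qquad \mathsf H_{\rm ind}=\Big(\frac1K\sum_j\sqrt{h_j}\Big)^2.$$

**Theorem 4.6 (Imperfect alignment).** Let $0<\alpha\le1/2$ and all $\gamma_j\ge1$. Over systems with $\alpha$-aligned rewards, both parts of Theorem 4.1 hold, with other universal constants, for the rate
$$\frac1K\sum_j\psi\Big(\frac{h_j}n\Big)+\alpha\,\psi\Big(\frac Hn\Big)+\psi\Big(\frac{\log(1/\delta)}n\Big).$$
Consequently, for all $\varepsilon,\delta\in(0,1)$,
$$N(\varepsilon,\delta)\lesssim\frac{\mathsf H_{\rm ind}+\alpha^2H+\log(1/\delta)}{\varepsilon^2}.$$
The reverse inequality holds when $\delta\le1/8$ and $\varepsilon\le\frac c2\sqrt{\alpha^2+\mathsf H_{\rm ind}/H}$.

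The corresponding bound in [1] trains on $\overline R$ and requires $\varepsilon>2\alpha$. Here training uses $R$, the decomposition need not be known, and every accuracy is reachable. For equal agents, fixed confidence and small $\varepsilon$, the full benefit of independence survives exactly when $\alpha\lesssim K^{-1/2}$.

## 5 Concluding Discussion

The statistical cost of a subtask is set by the total capacity of the agents that can influence it, whether through the reward or through what other agents observe. The minimax error of the whole system is, up to constants, the weighted sum of the errors of its subtasks. Sequential interaction carries no further penalty.

**Limitations and Future Work.** We count prompts, and do not count reward evaluations or computation. Learning from one rollout per prompt adds an exploration problem that these bounds do not cover. The rates are worst-case over systems, and each design is measured against the best policy in its own class. Finally, our lower bound for a general observation graph uses $3^K$ tokens, although six suffice for every row of the table. We do not know the rate for a general graph with a fixed vocabulary.

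## Appendix A. Composition of Lipschitz Kernels

For a real random variable, $\|\cdot\|$ denotes the $L^2$ norm.

### A.1 From a Lipschitz Kernel to an Erasure Channel

The first lemma is the $\chi^2$ case of the contraction theorem in [7]. We include its short proof.

**Lemma A.1.** Let $U$ and $Y$ take finitely many values. Suppose any two conditional laws of $Y$ given $U$ are within total variation $\eta$. If $\mathbb Eg(U)=0$, then $\|\mathbb E[g(U)\mid Y]\|^2\le\eta\|g(U)\|^2$.

*Proof.* The operator $Ag=\mathbb E[\mathbb E[g(U)\mid Y]\mid U]$ is self-adjoint and preserves the mean-zero subspace. Also $\langle g,Ag\rangle=\|\mathbb E[g\mid Y]\|^2\ge0$. It suffices to bound the eigenvalues of $A$ on that subspace.

Let $Ag=\kappa g$ with $g\ne0$ of mean zero. Write $\operatorname{osc}$ for maximum minus minimum on the support. Then
$$\kappa\operatorname{osc}g=\operatorname{osc}Ag\le\eta\operatorname{osc}\mathbb E[g\mid Y]\le\eta\operatorname{osc}g.$$
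Since $\operatorname{osc}g>0$, we get $\kappa\le\eta$. ∎

A set of diameter at most $D$ in $\mathbb R^d$ lies in a ball of radius $D$. By the volume bound, it splits into at most $17^d$ pieces of diameter at most $D/4$. Iterating, fix nested partitions of the unit ball such that level $l\ge0$ has at most $17^{dl}$ cells, each of diameter at most $2\cdot4^{-l}$. Let $Z_l(u)$ be the level-$l$ cell containing $u$.

**Lemma A.2 (Erasure with random resolution).** Let $U$ take finitely many values in the unit ball. Let $X$ be a bounded random variable such that $X\to U\to Y$ is a Markov chain. Suppose $Y$ takes finitely many values and its conditional law is $\lambda$-Lipschitz in $U$ from $\ell_2$ to $\ell_1$. Let $\Lambda\in\{0,1,\dots\}$ be independent of $(X,U)$, with
$$\Pr[\Lambda\ge l]=q_l:=\min\{1,4\lambda2^{-l}\}\qquad(l\ge1).$$
Then $\|\mathbb E[X\mid Y]\|\le\|\mathbb E[X\mid\Lambda,Z_\Lambda(U)]\|$.

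*Proof.* Put $g=\mathbb E[X\mid U]$, $g_l=\mathbb E[g\mid Z_l]$ and $\Delta_l=g_l-g_{l-1}$. The increments are orthogonal, and $g_l=g$ for all large $l$.

Let $s$ be the number of indices $l\ge1$ with $q_l=1$. Since $\Lambda$ is independent of $(X,U)$,
$$\|\mathbb E[X\mid\Lambda,Z_\Lambda]\|^2=\sum_l\Pr[\Lambda=l]\,\|g_l\|^2=\|g_s\|^2+\sum_{l>s}q_l\|\Delta_l\|^2.\tag{2}$$

By the Markov property, $\mathbb E[X\mid Y]=\mathbb E[g\mid Y]$. Conditioning also on $Z_s$ and using orthogonality gives
$$\|\mathbb E[X\mid Y]\|^2\le\|\mathbb E[g\mid Y,Z_s]\|^2=\|g_s\|^2+\Big\|\sum_{l>s}\mathbb E[\Delta_l\mid Y,Z_s]\Big\|^2.\tag{3}$$

On a cell of level $l-1$, the function $\Delta_l$ has mean zero and the laws of $Y$ are within total variation $\lambda4^{1-l}$. Apply Lemma A.1 on each such cell. For $l>s$ this yields
$$\|\mathbb E[\Delta_l\mid Y,Z_s]\|\le\|\mathbb E[\Delta_l\mid Y,Z_{l-1}]\|\le2\sqrt\lambda\,2^{-l}\|\Delta_l\|.$$
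By the triangle and Cauchy–Schwarz inequalities, the last term of (3) is at most
$$\Big(\sum_{l>s}2^{-l}\Big)\sum_{l>s}4\lambda2^{-l}\|\Delta_l\|^2\le\sum_{l>s}q_l\|\Delta_l\|^2.$$
Comparing with (2) proves the lemma. ∎

### A.2 Proof of Theorem 4.3

Fix $x_1,\dots,x_n$ and any map from sign vectors $\zeta$ to parameters $U=(U_1,\dots,U_K)$. It suffices to bound $\sum_k\mathbb E[\zeta_kf_U(x_k)]$ uniformly over such maps. Note that $U$ takes finitely many values.

For each step $t$, draw $\Lambda_t$ as in Lemma A.2 with $\lambda=\lambda_t$, independently of everything else. Put
$$E_t=\big(\Lambda_t,Z_{\Lambda_t}(U_{o(t)})\big),\qquad E=(E_1,\dots,E_T).$$

**Step 1: $E$ dominates the transcript on every prompt.** Fix $k$, and generate $Y$ on prompt $x_k$ with parameters $U$. For $0\le t\le T$, let $V_t=(Y_{\le t},E_{>t})$.

For $t\ge1$, condition on a value of $(Y_{<t},E_{>t})$. The variables $E_{>t}$ depend only on $U$ and on independent randomness. Hence, under the conditional law, $\zeta_k\to U_{o(t)}\to Y_t$ is a Markov chain with kernel $P_t(\cdot\mid x_k,Y_{<t},\cdot)$. Moreover, $\Lambda_t$ keeps its law and remains independent of $(\zeta_k,U)$.

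Apply Lemma A.2 to the conditional law, square, and average over the conditioning value. This gives
$$\|\mathbb E[\zeta_k\mid V_t]\|\le\|\mathbb E[\zeta_k\mid V_{t-1}]\|.$$
Since $V_T=Y$ and $V_0=E$, we conclude that
$$\mathbb E[\zeta_kf_U(x_k)]=\mathbb E\big[\zeta_k\big(r(x_k,Y)-\tfrac12\big)\big]\le\tfrac12\|\mathbb E[\zeta_k\mid Y]\|\le\tfrac12\|\mathbb E[\zeta_k\mid E]\|.\tag{4}$$
The variable $E$ is the same for all $k$.

**Step 2: $E$ carries little information about the signs.** We use the standard level-one inequality. For a nonempty set $A$ of sign vectors, let $a=\mathbb E[\zeta\mid A]$. By Jensen's inequality and $\cosh z\le e^{z^2/2}$,
$$e^{\|a\|_2^2}\le\mathbb E[e^{\langle a,\zeta\rangle}\mid A]\le e^{\|a\|_2^2/2}/\Pr[A].$$
Thus $\|a\|_2^2\le2\log(1/\Pr[A])$.

Let $\Lambda_j^*=\max_{t:o(t)=j}\Lambda_t$, with an empty maximum equal to zero. The partitions are nested. So, given all the $\Lambda_t$, the variable $E$ is a function of $\zeta$ with at most $\prod_j17^{d_j\Lambda_j^*}$ values. Average the level-one inequality over its fibres, and bound the entropy by the logarithm of the number of values:
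$$\sum_k\|\mathbb E[\zeta_k\mid E]\|^2\le2\log17\sum_jd_j\,\mathbb E\Lambda_j^*.\tag{5}$$
A union bound and the inequality $\min\{1,z\}\le2z/(1+z)$ give
$$\mathbb E\Lambda_j^*\le\sum_{l\ge1}\min\{1,4\Gamma_j2^{-l}\}\le\int_0^\infty\frac{8\Gamma_j2^{-z}}{1+4\Gamma_j2^{-z}}\,dz=2\log_2(1+4\Gamma_j).\tag{6}$$

**Step 3: conclusion.** Sum (4) over $k$, and apply Cauchy–Schwarz, (5) and (6):
$$\sum_k\mathbb E[\zeta_kf_U(x_k)]\le\Big(n\,(\log_217)\sum_jd_j\log(1+4\Gamma_j)\Big)^{1/2}.$$
Since $\log_217<5$, the theorem follows. ∎

### A.3 Proof of Proposition 4.4

Take prompts $x\in[-1,1]^m$ and parameters $\theta_j\in[-1,1]$. Agent $j\le m$ writes $1$ with probability $|\theta_j-x_j|/2$, and $0$ otherwise. The other agents write $0$. Let $r_i=0$ for $i\le m$. For $i>m$, let $r_i$ indicate that the first $m$ tokens are all zero. The assumptions hold, and
$$f_\theta(x)=\frac12\prod_{j\le m}\Big(1-\frac{|\theta_j-x_j|}2\Big).$$
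Suppose $\sum_{j\le m}|\theta_j-\theta_j'|\ge1$. At $x=(\theta_1,\dots,\theta_m)$ we then have $f_\theta(x)-f_{\theta'}(x)\ge(1-e^{-1/2})/2>1/6$.

The cube has volume $2^m$ and the unit $\ell_1$ ball has volume $2^m/m!$. Hence a maximal $1$-separated subset of the cube in $\ell_1$ has at least $m!$ points. No ball of radius $1/12$ contains two of the corresponding functions. ∎

## Appendix B. The Minimax Upper Bound

Let $P_{\theta_j}$ be the law of agent $j$'s whole segment given its input. Coupling the tokens one at a time gives
$$\|P_{\theta_j}-P_{\theta_j'}\|_1\le\gamma_j\|\theta_j-\theta_j'\|_2/B_j,\qquad \mathrm{TV}(P_{\theta_j},P_{\theta_j'})\le p_j.\tag{7}$$
Coupling the segments in turn shows that changing the parameters of a set $G$ of agents changes the value of a subtask by at most $\min\{1,\sum_{j\in G}p_j\}$.

By (7), Theorem 4.3 applies with one step per agent, $u_j=\theta_j/B_j$ and $\lambda_j=\gamma_j$. An agent whose parameter is frozen has $\lambda_j=0$. We will use the elementary bounds
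$$d_j\log(1+4\gamma_j)\le4p_jh_j,\qquad d_j\log(1+8\max\{1,\gamma_j\})\le3h_j.\tag{8}$$

### B.1 Complexity of One Subtask

**Lemma B.1.** The value class $\mathcal F_i$ of subtask $i$ satisfies $\mathfrak R_n(\mathcal F_i)\lesssim\Psi_i(n)$.

*Proof.* Keep only the agents in $S_i$, and write $\Psi=\Psi_i(n)$. If all $\gamma_j\ge1$, the claim follows from Theorem 4.3, (8) and $\mathfrak R_n\le1$. For the general case, fix a reference parameter $\theta^0$.

**Step 1: agents with $h_j>n$.** Let $G$ be the set of these agents, and freeze them at $\theta^0$. This changes the value, and hence the Rademacher complexity, by at most
$$\min\Big\{1,\sum_{j\in G}p_j\Big\}\le2\Pr[\xi_j=1\text{ for some }j\in G]\le2\Psi.$$
If no agents remain, we are done.

Otherwise, label the remaining agents $1,\dots,s$ so that $n\ge h_1\ge\dots\ge h_s$. The speaking order is unchanged. Let $k$ be the first index with $p_1+\dots+p_k\ge1$, or $k=s$ if there is none. Then $\sum_{j\le k}p_j\le2$. Put
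$$A=\sum_{j\le k}p_j\sqrt{h_j/n},\qquad M=\sum_{j>k}p_jh_j.$$

**Step 2: telescoping.** Let $F_j$ be the parameterized value with agents $1,\dots,j$ also frozen at $\theta^0$. Theorem 4.3 and (8) give $\mathfrak R_n(F_k)\lesssim\sqrt{M/n}$.

For $j\le k$, define two kernels for agent $j$ by
$$P^\pm_{\theta_j}(y)=\big(P_{\theta_j}(y)-P_{\theta_j^0}(y)\big)_\pm\big/p_j.$$
By (7), each has mass at most one. Put the missing mass on a new symbol. After that symbol, later agents write fixed segments and the reward is zero.

The completed kernels are Lipschitz in $u_j$ with constant $2\gamma_j/p_j=2\max\{1,\gamma_j\}$. Let $F^\pm$ be the values obtained from $F_{j-1}$ by giving agent $j$ these kernels. The value is linear in that agent's kernel, so
$$F_{j-1}-F_j=p_j(F^+-F^-).$$
Also $\sum_{l>j}p_lh_l\le2h_j+M$. Theorem 4.3 and (8) therefore give
$$\mathfrak R_n(F_{j-1}-F_j)\lesssim p_j\sqrt{(h_j+M)/n}.$$
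Summing over $j\le k$ yields $\mathfrak R_n(F_0)\lesssim A+\sqrt{M/n}$. Since $\mathfrak R_n(F_0)\le1$, we obtain
$$\mathfrak R_n(F_0)\lesssim A+\psi(M/n).$$

**Step 3: comparison with $\Psi$.** Retain each index $j\le k$ with $\xi_j=1$ independently with probability $1/4$. The probability that $j$ is the first retained index is at least $(p_j/4)(1-2/4)=p_j/8$. These events are disjoint. On the $j$-th event, the variable whose mean defines $\Psi$ is at least $\sqrt{h_j/n}$. Thus $A\le8\Psi$.

It remains to bound $\psi(M/n)$ when $M>0$. In that case $k<s$, so $\sum_{j\le k}p_j\ge1$. If $M\le h_k$, then $\psi(M/n)\le A$.

If $M>h_k$, the variable $X=\sum_{j>k}\xi_jh_j$ has mean $M$ and second moment at most $M^2+h_kM\le2M^2$. The Paley–Zygmund inequality gives $\Pr[X\ge M/2]\ge1/8$. Hence $\psi(M/n)\le8\sqrt2\,\Psi$. ∎

### B.2 Proof of Theorem 4.1(a)

By (7), $f_\theta(x)$ is continuous in $\theta$, uniformly in $x$. So a maximizer $\theta^*$ of $J$ exists, and the following supremum is measurable:
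$$D=\sup_\theta\big[J(\theta^*)-J(\theta)-\widehat J_n(\theta^*)+\widehat J_n(\theta)\big].$$
Every empirical maximizer has error at most $D$. Symmetrization and Lemma B.1 give
$$\mathbb ED\le2\sum_iw_i\mathfrak R_n(\mathcal F_i)\lesssim\sum_iw_i\Psi_i(n).$$
We have $|f_{\theta^*}-f_\theta|\le v$, so changing one prompt changes $D$ by at most $2v/n$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$D\le\mathbb ED+v\sqrt{2\log(1/\delta)/n}.$$
The error is also always at most $v$. Together these bounds prove (a). ∎

## Appendix C. The Minimax Lower Bound

### C.1 A Smooth Vote

**Lemma C.1.** Let $a_b\ge0$ and $t_b\in[0,1]$ satisfy $\sum_ba_b^2\le1$ and $\sum_ba_bt_b\le1/8$. For independent signs $z_b$ with means $\mu_b$, put $g(\mu)=\mathbb E\sin(\sum_ba_bz_b)$. Then $g(0)=0$, and throughout the box $|\mu_b|\le t_b$,
$$a_b/3\le\partial_bg(\mu)\le a_b.$$

*Proof.* We have $g(\mu)=\operatorname{Im}\prod_b(\cos a_b+\mathrm i\mu_b\sin a_b)$. Therefore $g(0)=0$ and
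$$\partial_bg=\sin a_b\cdot\operatorname{Re}\prod_{l\ne b}(\cos a_l+\mathrm i\mu_l\sin a_l).$$
The modulus of the product is at most $1$ and at least $\prod_l\cos a_l\ge1-\frac12\sum_la_l^2\ge\frac12$. Its argument has absolute value at most $\sum_lt_l\tan a_l\le2\sum_la_lt_l\le\frac14$. The claim follows from $\frac56a_b\le\sin a_b\le a_b$ and $\frac5{12}\cos\frac14>\frac13$. ∎

### C.2 The Hard System

**Encoding bits in a parameter.** Put
$$\bar\gamma_j=\max\{1,\gamma_j\},\qquad\rho_j=\frac{B_j}{4\bar\gamma_j},\qquad m_j=\lfloor d_j\log_2(2\bar\gamma_j)\rfloor.$$
Then $m_j\ge\frac12d_j\log_2(2\bar\gamma_j)\ge h_j/3$.

By volume, a maximal $2\rho_j$-separated subset of the ball $\Theta_j$ has at least $(2\bar\gamma_j)^{d_j}\ge2^{m_j}$ points. Choose distinct points $u_{j,\omega}$ from it, indexed by $\omega\in\{\pm1\}^{m_j}$.

Define a distribution $\nu_j(\cdot\mid\theta_j)$ on these strings. Give each $\omega$ the weight $(1-\|\theta_j-u_{j,\omega}\|_2/\rho_j)_+$, and add the remaining mass to the all-ones string. At most one weight is nonzero, and $\nu_j(\cdot\mid u_{j,\omega})$ is the point mass at $\omega$. Moreover,
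$$\mathrm{TV}\big(\nu_j(\cdot\mid\theta_j),\nu_j(\cdot\mid\theta_j')\big)\le\|\theta_j-\theta_j'\|_2/\rho_j.\tag{9}$$
This is immediate unless the two parameters activate different strings. In that case the distance is at most the larger of the two weights. Each weight is $1/\rho_j$-Lipschitz and vanishes at the other parameter, so (9) again holds.

**Reports and votes.** At each of its $T_j$ steps, independently, agent $j$ makes a *report*. With probability $1-p_j/(8T_j)$ the report is $0$. Otherwise the agent draws $\omega\sim\nu_j(\cdot\mid\theta_j)$ and reports a random sign with mean $s_j(x,\omega)$, specified below.

By (9), the law of a report is Lipschitz in $\ell_1$ with constant
$$\frac{2p_j}{8T_j\rho_j}=\frac{p_j\bar\gamma_j}{T_jB_j}=L.$$

The *vote* $b_j$ is the agent's first nonzero report, or $0$ if there is none. The events $\{b_j\ne0\}$ are independent. Their probabilities depend on neither $x$ nor $\theta$, and
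$$\Pr[b_j\ne0]\ge1-e^{-p_j/8}\ge p_j/9.\tag{10}$$
Let $A_i=\{j\in S_i:b_j\ne0\}$. The reward $r_i$ will be a function of $x$ and the votes in $S_i$.

**Delivering the votes.** If $Q_i=S_i$ for all $i$, the tokens are just the reports, and three tokens suffice.

In general, use the vocabulary $\{-1,0,1\}^K$. A token of agent $j$ holds its report in coordinate $j$. It holds the vote of each ancestor $l$ in the observation graph in coordinate $l$, and zeros elsewhere. By induction, agent $j$ can read these votes from the segments in $O_j$. The copied coordinates are fixed functions of the text state, so the Lipschitz constant is unchanged. The segments in $Q_i$ then determine all votes in $S_i$.

For shared history and $Q_i=\{i\}$, six tokens suffice. Agent $i$ attaches to each report a bit whose mean is the intended reward, computed from all reports up to and including the current one. The actual reward is the bit in its last token. This post-processing does not involve the parameters, so it preserves the Lipschitz bound, and the expected reward is as intended.

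**Prompts.** The prompt space is the disjoint union of two families, defined in C.3 and C.4. Each family gives one term of $\Phi$. In both we use the fact that signs with means $\tau$ and $-\tau$ have relative entropy
$$\tau\log\frac{1+\tau}{1-\tau}\le3\tau^2\qquad(0\le\tau\le1/2).\tag{11}$$

### C.3 The Capacity Term

A prompt of the first family is $x=(n,z_1,\dots,z_K)$, where $n$ is a positive integer and $z_j\in\{\pm1\}^{m_j}$. Put $\psi_j=\psi(m_j/n)$. For a nonempty set $A\subseteq[K]$ and $j\in A$, put
$$V_A=\sum_{l\in A}\psi_l^2,\qquad a_{A,j}=\frac{\psi_j}{\max\{V_A,\sqrt{V_A}\}}.$$
These weights satisfy
$$\sum_{j\in A}a_{A,j}^2\le1,\qquad\sum_{j\in A}a_{A,j}\psi_j=\psi(V_A)=\psi\Big(\frac1n\sum_{j\in A}m_j\Big).\tag{12}$$
With an empty sum equal to zero, define
$$s_j(x,\omega)=\sin\Big(\frac{\sqrt n\,\psi_j}{m_j}\langle\omega,z_j\rangle\Big),\qquad r_i=\frac12+\frac12\sin\Big(\sum_{j\in A_i}a_{A_i,j}\,b_j\Big).$$

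Fix the sample size $n$ and set $\tau=1/(8\sqrt n)$. For $\sigma\in\prod_j\{\pm1\}^{m_j}$, let $\mathbb D_\sigma$ have first coordinate $n$ and independent signs $z_{j,b}$ with means $\tau\sigma_{j,b}$. Define
$$e_j(\theta,\sigma)=\mathbb E_{\omega\sim\nu_j(\cdot\mid\theta_j)}\frac{\#\{b:\omega_b\ne\sigma_{j,b}\}}{m_j}\in[0,1].$$
Let $\theta^\sigma=(u_{j,\sigma_j})_j$.

**Step 1: wrong bits lower the mean vote.** Let $\mu_j(\theta)$ be the mean of $b_j$ given $b_j\ne0$, averaged over $\mathbb D_\sigma$. Apply Lemma C.1 to the signs $\omega_bz_{j,b}$, with $t_b=\tau$ and the common weight $a=\sqrt n\,\psi_j/m_j$. Its hypotheses hold because $m_ja^2\le1$ and $m_ja\tau=\psi_j/8$.

Each wrong bit lowers the mean of one sign by $2\tau$. Averaging over $\omega$ gives
$$|\mu_j(\theta)|\le\frac{\psi_j}8,\qquad\mu_j(\theta^\sigma)-\mu_j(\theta)\ge\frac{\psi_j}{12}\,e_j(\theta,\sigma).\tag{13}$$

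**Step 2: lower mean votes reduce every reward.** Condition on which agents vote. Their votes are independent, because the blocks $z_j$ are independent. By (12) and (13), Lemma C.1 applies with weights $a_{A_i,j}$ and $t_j=\psi_j/8$. Integrating its derivative bound from $\mu(\theta)$ to $\mu(\theta^\sigma)$ gives
$$\operatorname{err}(\theta)\ge J(\theta^\sigma)-J(\theta)\ge\frac1{72}\sum_j\beta_j\,e_j(\theta,\sigma),\tag{14}$$
where
$$\beta_j=\sum_iw_i\,\mathbb E\big[\mathbf 1\{j\in A_i\}\,a_{A_i,j}\,\psi_j\big].$$
The $\beta_j$ depend on neither $\theta$ nor $\sigma$.

By (10), we can couple $A_i$ with $\xi$ so that $A_i$ contains an independent $1/9$-thinning of $\{j\in S_i:\xi_j=1\}$. Let $X=\frac1n\sum_{j\in S_i}\xi_jh_j$, and let $X'$ be the sum of $h_j/(3n)$ over the thinned set. Then $0\le X'\le X$ and $\mathbb E[X'\mid\xi]=X/27$. Concavity gives $\psi(X')\ge(X'/X)\psi(X)$ when $X>0$. Using (12) and $m_j\ge h_j/3$,
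$$\sum_j\beta_j=\sum_iw_i\,\mathbb E\,\psi\Big(\frac1n\sum_{j\in A_i}m_j\Big)\ge\frac1{27}\sum_iw_i\Psi_i(n).\tag{15}$$

**Step 3: many bits are wrong.** Draw $\sigma$ uniformly, run the learner, and draw $\hat\omega_j\sim\nu_j(\cdot\mid\hat\theta_j)$. By (11) and Pinsker's inequality, flipping one bit of $\sigma$ changes the law of the sample by at most $\sqrt{3/128}<1/5$ in total variation. So each bit of $\hat\omega$ is wrong with probability at least $2/5$.

The variable $\sum_j\beta_je_j(\hat\theta,\sigma)/\sum_j\beta_j$ therefore lies in $[0,1]$ and has mean at least $2/5$. It is at least $1/10$ with probability at least $1/3$. By (14) and (15), some fixed $\sigma$ satisfies
$$\Pr\Big[\operatorname{err}(\hat\theta)\ge\frac1{10\cdot72\cdot27}\sum_iw_i\Psi_i(n)\Big]\ge\frac13>\delta.\tag{16}$$

### C.4 The Confidence Term

A prompt of the second family is a single sign $z$. Set $s_j(z,\omega)=\omega_1z$. Let $r_i$ be $\frac12$ plus half the average of the votes in $A_i$, where an empty average is zero.

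For $\sigma\in\{\pm1\}$, let $z$ have mean $\sigma\tau$, where $\tau=\frac14\psi(\log(1/\delta)/n)$. Then
$$J(\theta)=\frac12\sum_iw_i+\frac{\sigma\tau}2G(\theta),\qquad G(\theta)=\sum_iw_i\,\mathbb E\Big[\operatorname*{avg}_{j\in A_i}\ \mathbb E_{\nu_j(\cdot\mid\theta_j)}\omega_1\Big].$$
The function $G$ attains both values $\pm v'$, where $v'=\sum_iw_i\Pr[A_i\ne\emptyset]$. By (10) and $1-e^{-u/9}\ge\frac1{10}\min\{1,u\}$, we have $v'\ge v/10$. Hence the error is at least $\tau v/20$ whenever $\sigma G(\hat\theta)\le0$.

The Bretagnolle–Huber inequality [12] states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$. Apply it to $A=\{G(\hat\theta)\le0\}$ and use (11). For one of the two signs $\sigma$,
$$\Pr\Big[\operatorname{err}(\hat\theta)\ge\frac v{80}\,\psi\Big(\frac{\log(1/\delta)}n\Big)\Big]\ge\frac14e^{-3n\tau^2}\ge\frac14\delta^{3/16}>\delta.\tag{17}$$
The last step uses $\delta\le1/8$.

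One of the two terms of $\Phi$ is at least $\Phi/2$. Thus (16) and (17) prove Theorem 4.1(b). ∎

## Appendix D. Sample Complexity and Relative Efficiency

### D.1 Proof of Theorem 4.2

Write $\ell=\log(1/\delta)$. Since $\xi_j\le1$ and $v\le1$,
$$\Phi(n,\delta)\le\frac{\sqrt{\mathsf H}+\sqrt\ell}{\sqrt n}.$$
The upper bound follows from Theorem 4.1(a).

If all $\gamma_j\ge1$, this display is an equality for real $n\ge\max\{\max_iH_i,\ell\}$. Put $n_1=c^2(\mathsf H+\ell)/\varepsilon^2$. The condition on $\varepsilon$, together with $\mathsf H\le\max_iH_i$, places $n_1$ in that range. As $\Phi$ is nonincreasing in $n$, every $n\le n_1$ satisfies
$$c\,\Phi(n,\delta)\ge c\,\frac{\sqrt{\mathsf H}+\sqrt\ell}{\sqrt{n_1}}>\varepsilon.$$
Theorem 4.1(b) now gives $N(\varepsilon,\delta)>n_1$. ∎

The middle column of the table follows by reading off the influence sets. The last column uses
$$\tfrac23\sqrt s\le\frac1K\sum_{i=1}^K\sqrt{\min\{i,s\}}\le\sqrt s\qquad(1\le s\le K),$$
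where the lower bound follows from $\min\{i,s\}\ge is/K$.

### D.2 Proof of Proposition 4.5

The hypotheses imply $\varepsilon\le c$, so Theorem 4.2 is two-sided for both designs. Dividing gives the ratio.

Under the stated budget, $\mathsf H\le\sum_jh_j\le d\log(e+\gamma)$. For the even split, substitute $h=(d/K)\log(e+\gamma/K)$ in the table. The term $\log8$ is absorbed because $h\ge1$. ∎

## Appendix E. Imperfect Task Alignment

**Proof of Theorem 4.6.** For the upper bound, put $r_0=(R-\overline R+\alpha)/(2\alpha)$. This function takes values in $[0,1]$, and
$$R+\alpha=\frac1K\sum_{i=1}^Kr_i+2\alpha\,r_0.$$
The influence sets are $S_i=\{i\}$ for $i\ge1$ and $S_0=[K]$. Adding a constant to the reward changes neither errors nor empirical maximizers. Theorem 4.1(a) therefore gives the stated rate, and $\psi(u)\le\sqrt u$ gives the bound on $N$.

For the lower bound, apply Theorem 4.1(b) with the same influence sets and the weights $w_0=\alpha$ and $w_i=(1-\alpha)/K$. The hard reward has the form $R=(1-\alpha)\overline R+\alpha r_0$. It lies in $[0,1]$ and satisfies $|R-\overline R|\le\alpha$. Since $1-\alpha\ge1/2$, its rate $\Phi$ is at least half the stated rate.

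For this architecture, $\max_iH_i=H$ and
$$\mathsf H=\big((1-\alpha)\sqrt{\mathsf H_{\rm ind}}+\alpha\sqrt H\big)^2\ge\tfrac14\big(\mathsf H_{\rm ind}+\alpha^2H\big).$$
Theorem 4.2 gives the lower bound on $N$ in the stated range. ∎
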